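# Typical ReLU Interpolators of Fixed Depth: Tempered Overfitting That No Majority Vote Removes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A typical interpolating network is obtained by drawing random weights and conditioning on zero training error. Its behavior under label noise is known for threshold networks with binary weights and at least sixteen layers. We study wide ReLU networks with Gaussian weights, at every fixed depth (two layers included) and in every fixed input dimension. Firstly, we prove that the limiting risk is $O(R^*\ln(e/R^*))$ under arbitrary label noise, where $R^*$ is the Bayes risk. Secondly, we prove that the overfitting is not benign, even for a majority vote of arbitrarily many networks. When labels are flipped at rate $\varepsilon$, the error on clean labels is linear in $\varepsilon$ up to logarithmic factors, whatever the size of the vote. Finally, we show that two proposed laws equating the risk with a disagreement rate cannot both hold for these networks when the labels are noisy.

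## 1. Introduction

A pupil who learns an answer sheet by heart also learns its misprints. Each misprint may stay attached to its own question, spread to similar questions, or spoil the whole subject. A learning algorithm that fits noisy labels exactly faces the same three outcomes, which Mallinar et al. [17] call *benign*, *tempered* and *catastrophic* overfitting. Their experiments suggest that neural networks are tempered, with an error roughly proportional to the noise rate.

### 1.1. Approaches to Explain Overfitting

One approach studies the interpolator selected by an optimization principle. Kornowski et al. [15] prove tempered overfitting for stationary points of margin maximization in two-layer ReLU networks with one-dimensional inputs. Manoj and Srebro [18] prove it for the shortest interpolating program. In fixed-dimensional regression, interpolants of nearly minimal Sobolev norm are inconsistent [22, 5, 12].

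Another approach studies a *typical* interpolator, drawn from the initialization distribution conditioned on fitting the data. Such networks generalize well in experiments [25, 7], and provably so for quantized networks with a narrow noiseless teacher [6]. Harel et al. [13] ask how typical interpolators behave under label noise. They answer for deep threshold networks with binary weights, Boolean inputs, and fewer neurons than examples.

To our knowledge, the question has remained open for wide ReLU networks with Gaussian weights and fixed depth, even with one hidden layer. This is the case that we address.

### 1.2. A Majority Vote Standpoint

A typical interpolator is a Gibbs classifier, so PAC-Bayesian theory bounds its risk in terms of the prior probability of fitting the sample. We show that $\varepsilon m$ exceptional labels among $m$ cost only $O(\varepsilon m\ln(e/\varepsilon))$ in the logarithm of this probability.

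The error of a Gibbs classifier has two parts: the disagreement between two draws, and their joint error. Voting can only help with the first. We show that the second is of nearly the same order as the total. Indeed, most interpolating networks copy an isolated wrong label onto a common ball whose volume is not much smaller than $1/m$.

### 1.3. Paper Structure and Contributions

For every fixed depth and dimension, and every sufficiently large width, we prove the following.

- Theorem 2 bounds the limiting risk by $CR^*\ln(e/R^*)$, with no assumption on the labels.
- Theorem 3 shows that neither one network nor any majority vote is consistent under label noise. Corollary 1 determines the dependence on the noise rate up to logarithms.
- Theorem 4 shows that the laws of Nakkiran and Bansal [20] and of Jiang et al. [14] hold together if and only if there is no noise. It also shows that the second law fails at high noise.

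The upper bound is better than random guessing only when the noise is below a threshold, which depends on the depth, the dimension and the input distribution. Our results concern random interpolators, and we make no claim about gradient descent.

Section 2 gives the setting and the closest earlier results, and Section 3 passes to the Gaussian process limit. The two risk bounds are proved in Section 4, and disagreement is treated in Section 5.

## 2. Related Works on Noisy Interpolation

### 2.1. Notations and Setting

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\{-1,+1\}$. We assume that the law $\mu$ of $X$ has a bounded density $p$ and is concentrated on an open ball $\Omega$. We write
$$\eta(x)=\Pr(Y=1\mid X=x),\qquad p_y(x)=p(x)\Pr(Y=y\mid X=x).$$
Let $h^*$ be a Bayes classifier and $R^*$ its risk. We speak of *uniform noise of rate* $\varepsilon$ when $Y$ is $h^*(X)$ flipped with probability $\varepsilon$, independently of $X$. The training sample $S=\{(x_i,y_i)\}_{i=1}^m$ consists of independent copies of $(X,Y)$, independent of the test pair.

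A network with $L\ge1$ hidden layers of width $N$ computes
$$a_0(x)=\bar x=(x,1),\qquad a_l(x)=\sqrt{2/N}\,\max\{0,W_la_{l-1}(x)\},\qquad f(x)=v\cdot a_L(x).$$
It predicts $+1$ if $f(x)>0$ and $-1$ otherwise. Under the prior $\pi$, all entries of $W_1,\dots,W_L,v$ are independent standard Gaussians. Rescaling a layer does not change the predictions. Throughout, $d$ and $L$ are fixed, limits are taken as $m\to\infty$, and
$$N\ \ge\ m^{6+12/d}.$$
The positive constants $c,C$ may change from line to line. They depend only on $d$, $L$, $\mu$ and $\Omega$, and never on $\eta$. We put $\Phi(\varepsilon)=\varepsilon\ln(e/\varepsilon)$, with $\Phi(0)=0$, and write $B(x,r)$ for an open ball.

The *evidence* $Z_S$ is the prior probability of classifying all of $S$ correctly. The posterior $\rho_S$ is $\pi$ conditioned on this event (or $\pi$ itself if $Z_S=0$). For odd $k$, let $V_k$ be the majority vote of $k$ independent draws from $\rho_S$. Let $V_\infty$ be the $\rho_S$-weighted vote, with ties broken arbitrarily. The Gibbs classifier is $G=V_1$. The *risk* and the *clean error* are
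$$R(V_k)=\Pr\big(V_k(X)\ne Y\big),\qquad \Delta(V_k)=\Pr\big(V_k(X)\ne h^*(X)\big),$$
where the probabilities include the sample and the draws.

Let $w_S(x)$ be the posterior probability of contradicting $h^*$ at $x$. Markov's inequality, applied to the fractions of correct and of incorrect voters, gives
$$(2w_S(x)-1)_+\ \le\ \Pr\big(V_k(x)\ne h^*(x)\mid S\big)\ \le\ 2w_S(x).\tag{1}$$
We also recall that
$$R(V_k)-R^*=\mathbf E\Big[\,|2\eta(X)-1|\ \mathbf 1\{V_k(X)\neq h^*(X)\}\Big].\tag{2}$$

### 2.2. Tempered Overfitting of Binary Networks

The closest earlier result is the following. We abridge its conditions, since our proofs do not use it.

**Theorem 1 (Harel et al. [13, Theorem 4.4]).** *Let the inputs lie in $\{0,1\}^d$, each with probability $o(m^{-2})$. Let the labels come from a binary threshold teacher network with noise rate $\varepsilon<1/2$. Consider a uniformly random interpolating threshold network with binary weights, of depth at least $16$, and sufficiently deep and wide relative to the teacher. Suppose that $m$ is large compared with $d$, with the size of the teacher, and, up to a logarithm, with the number of neurons. Then the expected risk is at most $1-\varepsilon^\varepsilon(1-\varepsilon)^{1-\varepsilon}+o(1)$. Under uniform noise it is $2\varepsilon(1-\varepsilon)+o(1)$.*

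The proof builds a circuit that memorizes the noise and counts the parameter values that implement it. This count needs discrete weights and few neurons. Moreover, the hypotheses force $d$ to grow with $m$.

### 2.3. Two Disagreement Laws

Let $\bar w(x)=\mathbf E_S\,w_S(x)$. Two networks fitted to the same sample, or to independent samples, disagree with respective probabilities
$$\mathrm{dis}_{\rm same}=\mathbf E\big[2w_S(X)(1-w_S(X))\big],\qquad \mathrm{dis}_{\rm ind}=\mathbf E\big[2\bar w(X)(1-\bar w(X))\big].$$
Both can be estimated without test labels. With the *joint error* $\mathrm e=\mathbf E\,w_S(X)^2$, we have the decomposition of Lacasse et al. [16] (see also [11]):
$$\Delta(G)=\tfrac12\,\mathrm{dis}_{\rm same}+\mathrm e.\tag{3}$$

The *agreement property* of Nakkiran and Bansal [20] states that $R(G)\approx\mathrm{dis}_{\rm ind}$. They conjecture it for interpolating classifiers, and support it with experiments and an analysis of the nearest neighbor rule. The *generalization disagreement equality* of Jiang et al. [14], in its same-sample form, states that $R(G)\approx\mathrm{dis}_{\rm same}$. They observe it for stochastic gradient descent and prove it for calibrated ensembles.

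## 3. PAC-Bayesian Theory for Wide Networks

### 3.1. The Gaussian Process Limit

Let $\kappa(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$, and let $\kappa_L$ be its $L$-th iterate. At infinite width, the network is the centered Gaussian process with covariance [8, 9]
$$K(x,x')=|\bar x|\,|\bar x'|\ \kappa_L\!\left(\frac{\bar x\cdot\bar x'}{|\bar x|\,|\bar x'|}\right).$$
Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$ on $\Omega$, with norm $\|\cdot\|$. We write $\|\cdot\|_\sigma$ for the Fourier norm of the Sobolev space $H^\sigma(\mathbb R^d)$, and we set $s=(d+3)/2$. The next two lemmas are proved in Appendices B and C.

**Lemma 1.** *Every $F\in H^s(\mathbb R^d)$ restricts to an element of $\mathcal H$ of norm at most $C\|F\|_s$. Every $u\in\mathcal H$ has an extension $F$ with $\|F\|_s\le C\|u\|$.*

**Lemma 2.** *Let $w^\infty_S$ be defined like $w_S$, with the Gaussian process as the prior. Then $\mathbf E\,|w_S(X)-w_S^\infty(X)|\to0$.*

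By (1) and (2), all our claims reduce to bounds on expectations of Lipschitz functions of $w_S(X)$ and $\bar w(X)$. Lemma 2 therefore allows us to **work with the Gaussian process in all the proofs of Sections 3.2, 4 and 5.**

We realize the process as white noise on $\mathcal H$. Thus $\langle f,u\rangle$ is a centered Gaussian of variance $\|u\|^2$ for $u\in\mathcal H$, and $f(x)=\langle f,K(x,\cdot)\rangle$. Any bounded linear functional on $\mathcal H$ can be applied to $f$, and the standard deviation of the result is the norm of the functional. Define the Taylor remainder
$$T_F(x,z)=F(x)-F(z)-\nabla F(z)\cdot(x-z).$$
By Lemma 1 and the embedding (S1) of Appendix A, values and first derivatives of $f$ have bounded variance. Moreover, for $x,z\in\Omega$ and $a\le d$,
$$\operatorname{Var}\big(\partial_af(x)-\partial_af(z)\big)\le C|x-z|,\qquad \operatorname{Var}\,T_f(x,z)\le C|x-z|^3.\tag{4}$$
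We take a version of $f$ with continuous paths.

### 3.2. What the Evidence Controls

The inputs are almost surely distinct, so $Z_S>0$. Let $\bar f=\mathbf E_{\rho_S}f$ be the posterior mean. Part (a) below is a form of McAllester's PAC-Bayesian theorem [19].

**Lemma 3.**

- *(a) $R(G)\le\frac1m\mathbf E\ln(1/Z_S)$.*
- *(b) We have $\bar f\in\mathcal H$, $\ y_i\bar f(x_i)>0$ for all $i$, and $\|\bar f\|^2\le2\ln(1/Z_S)$.*
- *(c) For all $u\in\mathcal H$, $\ \mathbf E_{\rho_S}|\langle f,u\rangle|\le|\langle\bar f,u\rangle|+\|u\|$.*
- *(d) Suppose that $u\in\mathcal H$, $u(x_j)=y_j$, and $u(x_i)=0$ for $i\ne j$. Then $\rho_S\big(y_jf(x_j)\le\theta\big)\le\theta\,\mathbf E_{\rho_S}|\langle f,u\rangle|$ for all $\theta>0$.*

*Proof.* (a) A fixed $f$ of risk $R(f)$ fits $S$ with probability $(1-R(f))^m$. Fubini's theorem gives
$$\mathbf E_S\,\mathbf E_{\rho_S}\big[Z_S\,(1-R(f))^{-m}\big]\le1.$$
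We conclude by Jensen's inequality and $-\ln(1-R)\ge R$.

(b) The projection of $f$ on the span of the $K(x_i,\cdot)$ is a standard Gaussian vector. The posterior conditions this vector on a convex cone and leaves the orthogonal part unchanged. Hence $\bar f$ lies in this span, and $\mathbf E_{\rho_S}\langle f,u\rangle=\langle\bar f,u\rangle$. Averaging preserves the signs at the training points. Finally, Jensen's inequality gives
$$e^{\langle\bar f,u\rangle}\le\mathbf E_{\rho_S}e^{\langle f,u\rangle}\le e^{\|u\|^2/2}/Z_S,$$
and we take $u=\bar f$.

(c) By the same decomposition and (G4), the posterior variance of $\langle f,u\rangle$ is at most $\|u\|^2$.

(d) Let $\mathcal C_\theta$ be the event that $y_jf(x_j)>\theta$ and $y_if(x_i)>0$ for all $i\neq j$. Then $f\in\mathcal C_{\theta+\delta}$ if and only if $f-\delta u\in\mathcal C_\theta$. Differentiating (G3) at $\delta=0$ gives, for $\theta\ge0$,
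$$-\tfrac{d}{d\theta}\,\pi(\mathcal C_\theta)=\mathbf E_\pi\big[\mathbf 1_{\mathcal C_\theta}\langle f,u\rangle\big]\le Z_S\,\mathbf E_{\rho_S}|\langle f,u\rangle|.$$
We integrate from $0$ to $\theta$ and divide by $Z_S=\pi(\mathcal C_0)$. ∎

## 4. Two New Bounds on the Risk

Fix a smooth function $\psi$ supported in the open unit ball, with $\psi(0)=1$. We write $\psi_{z,r}(x)=\psi((x-z)/r)$.

### 4.1. An Upper Bound

#### 4.1.1. The Price of Memorization

We bound the evidence by a shifted small-ball probability, as is usual for Gaussian priors [26]. Controlling $f$ everywhere at the resolution of the sample would cost order $m$, however small the noise. We use instead a tolerance that grows like the power $3/2$ of the distance to the nearest exceptional label. Each exception then pays a constant per dyadic scale, over $O(\ln(e/\varepsilon))$ scales.

**Proposition 1.** *For every $\varepsilon\in(R^*,1]$ and all sufficiently large $m$,*
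$$\mathbf E\ln(1/Z_S)\ \le\ C\,m\,\Phi(\varepsilon).$$

*Proof.* Choose compact subsets of $\{h^*=1\}$ and $\{h^*=-1\}$ of total mass at least $1-(\varepsilon-R^*)$. Let $g:\mathbb R^d\to[-1,1]$ be smooth, compactly supported, and equal to $h^*$ on both subsets. Then $\Pr(g(X)\ne Y)\le\varepsilon$.

Define
$$r_-=(\varepsilon/m)^{1/d},\qquad r_+=(\varepsilon m)^{-1/d}.$$
Let $\mathcal R$ consist of $r_+,r_+/2,r_+/4,\dots$, up to and including the first term that is at most $r_-$. All these radii exceed $r_-/2$, and $|\mathcal R|\le C\ln(e/\varepsilon)$.

Let $\delta_i$ be the distance from $x_i$ to the nearest other training input. The set of *exceptions* is
$$I=\{i:\ g(x_i)\neq y_i\ \text{ or }\ \delta_i<r_-\},\qquad X_I=\{x_i:i\in I\}.$$
Let $P$ be the union of $X_I$ and a deterministic $r_+$-net of $\Omega$ with at most $C\varepsilon m$ points. Put $n=|P|$, so that $n\le Cm$. Set $\tau_z=\min(\delta_i,r_-)$ when $z=x_i\in X_I$, and $\tau_z=r_-$ for the other points of $P$.

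The density is bounded, so $\Pr(\delta_i<r)\le Cmr^d$. Consequently,
$$\mathbf E\,n\le C\varepsilon m,\qquad \mathbf E\sum_{z\in P}\ln\frac{r_-}{\tau_z}\le m\int_0^\infty\Pr\big(\delta_1<r_-e^{-a}\big)\,da\le C\varepsilon m.\tag{5}$$
We now fix $S$ and proceed in four steps.

**(i) A function with the correct signs.** For $r\in\mathcal R$, let $\chi_r$ be the indicator of the $r/2$-neighborhood of $X_I$, convolved with a fixed mollifier rescaled to radius $r/2$. This function takes values in $[0,1]$, equals $1$ on $X_I$, and vanishes at distance at least $r$ from $X_I$. Its support has volume at most $Cnr^d$, and $|\partial^\beta\chi_r|\le Cr^{-|\beta|}$ for $|\beta|\le2s$. Let
$$u=g\sum_{r\in\mathcal R}r^{3/2}(1-\chi_r)\ +\ \sum_{i\in I}y_i\,\tau_{x_i}^{3/2}\,\psi_{x_i,\tau_{x_i}/2}.$$
The bumps in the second sum have disjoint supports, and each support contains only one training input. Thus
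$$y_iu(x_i)=\tau_{x_i}^{3/2}\qquad\text{for } i\in I.\tag{6}$$
If $i\notin I$, then $\operatorname{dist}(x_i,X_I)\ge\delta_i\ge r_-$. Let $r(i)$ be the largest radius in $\mathcal R$ not exceeding this distance. Since $g(x_i)=y_i$ and $\chi_{r(i)}(x_i)=0$,
$$y_iu(x_i)\ge r(i)^{3/2}\quad\text{and}\quad\operatorname{dist}(x_i,P)\le2r(i)\qquad\text{for }i\notin I.\tag{7}$$
The second inequality follows from the net when $r(i)=r_+$, and from maximality otherwise.

To bound the norm, put $F_r=r^{3/2}g\chi_r$ and note that $2s=d+3$ is an integer. For large $m$ we have $r_+\le1$ and $|\partial^\beta g|\le r_+^{-|\beta|}$ for all $|\beta|\le 2s$. Hence
$$\|F_r\|_0\le C\sqrt n\,r^{s},\qquad\|F_r\|_{2s}\le C\sqrt n\,r^{-s},$$
with $C$ independent of $g$. For $r'\le r$, the Cauchy–Schwarz inequality in Fourier space gives
$$|\langle F_r,F_{r'}\rangle_s|\le\|F_r\|_{2s}\,\|F_{r'}\|_0\le Cn\,(r'/r)^s.$$
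Summing over pairs of radii yields $\|\sum_rF_r\|_s^2\le Cn|\mathcal R|$. The norm of $g\sum_r r^{3/2}$ tends to zero, and the sum of the bumps has squared norm at most $Cn$ by (S2). By Lemma 1,
$$\|u\|^2\le Cn|\mathcal R|.\tag{8}$$

**(ii) Small values and gradients on $P$.** Let $E_0$ be the event that
$$|f(z)|\le\tau_z^{3/2}\quad\text{and}\quad|\partial_af(z)|\le\tau_z^{1/2}\qquad\text{for all }z\in P,\ a\le d.$$
We control conditional variances through a farthest-point ordering, as in [24]. Enumerate $P$ so that each $z_l$ is a point farthest from its predecessors. The mutual distances of $z_1,\dots,z_l$ are then at least the distance from $z_l$ to its nearest predecessor $z'_l$. By a volume comparison, $|z_l-z_l'|\le Cl^{-1/d}$.

Add independent centered Gaussian noise of variance $\tau_z^3$ to each $f(z)$, and of variance $\tau_z$ to each $\partial_af(z)$. Call the results $A(z)$ and $D_a(z)$. We have $\tau_z\le m^{-1/d}\le Cl^{-1/d}$ for all $z\in P$ and $l\le n$. So (4) gives
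$$\operatorname{Var}\big(A(z_l)-A(z_l')-D(z_l')\cdot(z_l-z_l')\big)\le Cl^{-3/d},$$
$$\operatorname{Var}\big(D_a(z_l)-D_a(z_l')\big)\le Cl^{-1/d}.$$
For $l=1$, the same bounds hold with nothing subtracted.

Let $\xi$ be the vector with coordinates $A(z)/\tau_z^{3/2}$ and $D_a(z)/\tau_z^{1/2}$. Its covariance $\Sigma$ dominates the identity. The determinant of $\Sigma$ is the product of the successive conditional variances, so
$$\det\Sigma\le C^n\prod_{l=1}^n\big(l^{-1/d}/\tau_{z_l}\big)^{d+3}.$$
On the cube $\{\|\xi\|_\infty\le1\}$, the density of $\xi$ is at least $c^n(\det\Sigma)^{-1/2}$. By (G1), $\pi(E_0)$ is at least the probability of this cube.

Next, $\sum_{l\le n}\ln(m/l)\le n\ln(em/n)\le n\ln(e/\varepsilon)+\varepsilon m$. Since
$$\frac{l^{-1/d}}{\tau_z}=\Big(\frac ml\Big)^{1/d}\,\varepsilon^{-1/d}\ \frac{r_-}{\tau_z},$$
we obtain
$$\ln\frac1{\pi(E_0)}\le C\Big(n\ln\frac e\varepsilon+\varepsilon m+\sum_{z\in P}\ln\frac{r_-}{\tau_z}\Big).\tag{9}$$

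**(iii) Small Taylor remainders.** Let $z\in P$ and $r\in\mathcal R$. If $x,x'\in\Omega$ are within $2r$ of $z$, Lemma 1 and (S1) show that $T_f(x,z)-T_f(x',z)$ has standard deviation at most $Cr^{1/2}|x-x'|$. By (G5) and Markov's inequality, for a suitable constant $C_0$ the event
$$E_{z,r}=\Big\{\,|T_f(x_i,z)|\le C_0r^{3/2}\ \text{ whenever }|x_i-z|\le2r\,\Big\}$$
has probability at least $1/2$.

Let $E$ be the intersection of $E_0$ with all the events $E_{z,r}$. These are symmetric convex conditions on a finite Gaussian vector. Hence (G2) gives
$$\pi(E)\ge2^{-n|\mathcal R|}\,\pi(E_0).\tag{10}$$

**(iv) The shift.** Suppose that $E$ holds. For $i\in I$, (6) gives $|f(x_i)|\le y_iu(x_i)$. For $i\notin I$, we expand $f$ at a point of $P$ within $2r(i)$ of $x_i$. Using $r_-\le 2r(i)$ and (7), we get
$$|f(x_i)|\le r_-^{3/2}+2\sqrt d\,r_-^{1/2}\,r(i)+C_0\,r(i)^{3/2}\le C_1\,y_iu(x_i)$$
for a constant $C_1\ge1$. Therefore $f+2C_1u$ fits $S$ whenever $f\in E$. By (G3),
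$$Z_S\ \ge\ \pi(f-2C_1u\in E)\ \ge\ e^{-2C_1^2\|u\|^2}\,\pi(E).$$
We insert (8), (9) and (10), and take expectations using (5). ∎

#### 4.1.2. A Risk Bound under Arbitrary Noise

**Theorem 2.** *For every conditional distribution of the labels,*
$$\limsup_{m\to\infty}\ \sup_k R(V_k)\ \le\ C\,\Phi(R^*).$$
*In particular, the risk tends to zero when $R^*=0$.*

*Proof.* Lemma 3(a) and Proposition 1 give $\limsup R(G)\le C\Phi(\varepsilon)$ for every $\varepsilon\in(R^*,1]$. We let $\varepsilon$ decrease to $R^*$. By (1) and (2), $R(V_k)\le2R(G)$. ∎

### 4.2. A Lower Bound

The inconsistency proofs for kernel regression [22, 5, 12] show that an interpolant of controlled norm must follow a noisy response throughout a neighborhood. We use this principle, but there are two obstacles. A posterior draw has infinite norm in $\mathcal H$, and a sign constraint provides no margin. Parts (c) and (d) of Lemma 3 overcome them.

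#### 4.2.1. Isolated Labels

Put $\ell=m^{-1/d}$, and fix parameters $M\ge8$ and $0<t\le1/(2\sqrt d)$. Let $e_1,\dots,e_d$ be the standard basis. Let $U_1,\dots,U_J$ be the disjoint balls in $\{1/2<|z|<1\}$ given by (S3).

**Definition 1.** For $x\in\Omega$ and $y\in\{-1,+1\}$, let $A_y(x)$ be the event that the sample has both of the following properties.

1. There is exactly one point labeled $y$ in $B(x,t\ell)$, exactly one in each ball $x+M\ell\,U_l$, and none elsewhere in $B(x,5M\ell)$.
2. There is no point labeled $-y$ in $B(x,\ell)$. There is at least one in each of the $2d$ balls $B(x\pm3\ell e_a,\ \ell/\sqrt d)$, and at least one in each ball $x+M\ell\,U_l$.

At a Lebesgue point $x$ of $p_{+1}$ and $p_{-1}$, the relevant multinomial counts converge to independent Poisson variables. Thus, for almost every $x$,
$$\Pr\big(A_y(x)\big)\longrightarrow t^d\,\Gamma_M\big(p_y(x),p_{-y}(x)\big).\tag{11}$$
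Here $\omega$ denotes the volume of the unit ball, and
$$\Gamma_M(a,b)=\omega a\,e^{-\omega(5M)^da-\omega b}\,\big(1-e^{-\omega b\,d^{-d/2}}\big)^{2d}\prod_{l=1}^J\Big[M^d|U_l|\,a\,\big(1-e^{-M^d|U_l|b}\big)\Big].$$
This function does not depend on $t$, and it is positive when $a,b>0$.

Let $q_y(x)=\rho_S(yf(x)\le0)$, and define
$$\Xi_y(x)=\mathbf 1_{A_y(x)}\,\big(q_y(x)^2-\tfrac1{16}\big)_+.$$
The next result says that, on the event $A_y(x)$, most of the posterior usually predicts $y$ at $x$. The important feature is the extra factor $t$ compared with (11).

**Proposition 2.** *There is a constant $t_0>0$, independent of $M$ and $\eta$, such that for all $t\le t_0$, all $M\ge8$ and both labels $y$,*
$$\limsup_{m\to\infty}\ \mathbf E\,\Xi_y(X)\ \le\ C\,t^{d+1}\,\Phi(R^*).$$
*The constant $C$ does not depend on $t$ or $M$.*

*Proof.* Fix $S$, and let $F$ be an extension of $\bar f$ given by Lemma 1.

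**(i) Local shares of the norm.** Let $\mathcal J$ be the set of indices $j$ such that:

- $y_j=y$;
- no other training input lies in $B(x_j,\ell/2)$;
- at most $J+1$ points labeled $y$ lie in $B(x_j,4M\ell)$.

For $j\in\mathcal J$, let $u_j=y\,\psi_{x_j,\ell/4}$, and put
$$\alpha_j=\ell^{3/2}\,|\langle\bar f,u_j\rangle|,\qquad\beta_j=[F]_{B(x_j,2M\ell)},$$
where $[\,\cdot\,]_Q$ is the local Sobolev seminorm of Appendix A.

The $u_j$ have disjoint supports. By (S2) and Lemma 1, $\|\sum_jc_j\ell^{3/2}u_j\|^2\le C\sum_jc_j^2$ for all coefficients $c_j$. By duality, $\sum_j\alpha_j^2\le C\|\bar f\|^2$. Furthermore, no point belongs to more than $J+1$ of the balls $B(x_j,2M\ell)$, so $\sum_j\beta_j^2\le C\|F\|_s^2$. Lemma 3(b) now gives
$$\sum_{j\in\mathcal J}(\alpha_j^2+\beta_j^2)\le C\ln(1/Z_S).\tag{12}$$

**(ii) A second difference.** Suppose that $A_y(x)$ holds, and let $x_j$ be the training input in $B(x,t\ell)$. Then $j\in\mathcal J$.

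Choose a point labeled $-y$ in each of the $2d$ balls of Definition 1, and call these points $z_1,\dots,z_{2d}$. In every unit direction, one of the vectors $z_i-x$ has a component of at least $3\ell/\sqrt d-\ell/\sqrt d$. Hence their convex hull contains $B(x,2\ell/\sqrt d)$.

Put $\lambda=t\sqrt d\le1/2$. The point $x+(x_j-x)/\lambda$ belongs to this hull, so there are convex weights $\gamma_i$ such that
$$x_j=(1-\lambda)\,x+\lambda\sum_i\gamma_iz_i.$$
Consider the functional
$$\Lambda(u)=u(x_j)-(1-\lambda)\,u(x)-\lambda\sum_i\gamma_i\,u(z_i).$$
It vanishes on affine functions, so $\Lambda(u)=T_u(x_j,x)-\lambda\sum_i\gamma_iT_u(z_i,x)$. If $\nabla u$ is $\frac12$-Hölder with constant $H$ on $B(x,M\ell)$, it follows that
$$|\Lambda(u)|\le H\big((t\ell)^{3/2}+\lambda(4\ell)^{3/2}\big)\le CH\,t\,\ell^{3/2}.$$
In particular, by Lemma 1 and (S1), the norm of $\Lambda$ on $\mathcal H$ is at most $Ct\ell^{3/2}$.

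Each ball $x+M\ell\,U_l$ contains both labels. By Lemma 3(b) and continuity, it therefore contains a zero of $F$. By (S3), we may take $H\le C[F]_{B(x,M\ell)}\le C\beta_j$ for the function $F$. Lemma 3(c) then gives
$$\mathbf E_{\rho_S}|\Lambda(f)|\le C\,t\,\ell^{3/2}\,(1+\beta_j).\tag{13}$$

**(iii) The prediction at $x$.** Suppose that $f$ fits $S$ and that $yf(x)\le0$. Since $yf(z_i)<0$ for all $i$, we have $y\Lambda(f)\ge yf(x_j)>0$. Thus, for every $\theta>0$,
$$q_y(x)\le\rho_S\big(yf(x_j)\le\theta\big)+\rho_S\big(|\Lambda(f)|>\theta\big).$$
Parts (d) and (c) of Lemma 3, applied to $u_j$, bound the first term by $C\theta\ell^{-3/2}(1+\alpha_j)$. Markov's inequality and (13) bound the second by $Ct\ell^{3/2}(1+\beta_j)/\theta$. Optimizing over $\theta$ gives
$$q_y(x)^2\le Ct\,(1+\alpha_j)(1+\beta_j)\le C_2\,t\,(1+\alpha_j^2+\beta_j^2).$$
Let $t_0=\min\{1/(2\sqrt d),\,1/(16C_2)\}$. For $t\le t_0$ we obtain $\Xi_y(x)\le C_2t(\alpha_j^2+\beta_j^2)$.

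Finally, $\mu(B(x_j,t\ell))\le Ct^d/m$ for every $j$. Integrating over $x$ and using (12),
$$\mathbf E\big[\Xi_y(X)\mid S\big]\le C\,t^{d+1}\,\frac{\ln(1/Z_S)}{m}.$$
We conclude with Proposition 1, letting $\varepsilon$ decrease to $R^*$. ∎

#### 4.2.2. Inconsistency of Every Majority Vote

**Theorem 3.**

*(i) If $\Pr\big(\eta(X)\notin\{0,\frac12,1\}\big)>0$, then*
$$\liminf_{m\to\infty}\ \inf_kR(V_k)\ >\ R^*.$$

*(ii) Under uniform noise of rate $\varepsilon\in(0,\frac12)$,*
$$\liminf_{m\to\infty}\ \mathbf E\,(2w_S(X)-1)_+\ \ge\ \frac{c\,\varepsilon}{\ln^d(e/\varepsilon)}.$$

*Proof.* At each $x$, take $y=-h^*(x)$, so that $w_S(x)=1-q_y(x)$ almost surely. Since $1-2q\ge\frac12-2q^2$,
$$(2w_S(x)-1)_+\ \ge\ \tfrac38\,\mathbf 1_{A_y(x)}-2\,\Xi_{+1}(x)-2\,\Xi_{-1}(x).$$
Let $\varphi:\Omega\to[0,1]$ be measurable, and write $\Gamma_M(x)$ for $\Gamma_M(p_y(x),p_{-y}(x))$ with this choice of $y$. By (11), bounded convergence and Proposition 2, for every $t\le t_0$,
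$$\liminf_{m\to\infty}\mathbf E\big[\varphi(X)(2w_S(X)-1)_+\big]\ \ge\ t^d\Big(\tfrac38\,\mathbf E\big[\varphi(X)\Gamma_M(X)\big]-C\,t\,\Phi(R^*)\Big).\tag{14}$$

For (i), take $M=8$ and $\varphi=|2\eta-1|$. The expectation on the right is positive, so the right side of (14) is positive for small $t$. We conclude by (1) and (2).

For (ii), take $\varphi=1$ and $M=8\varepsilon^{-1/d}$. The arguments of $\Gamma_M$ are $a=\varepsilon p(x)$ and $b\in[p(x)/2,\,p(x)]$. Since $M^da=8^dp(x)$, the ratio $\Gamma_M(x)/\varepsilon$ is bounded below by a function of $p(x)$ that is independent of $\varepsilon$ and positive when $p(x)>0$. Hence $\mathbf E\,\Gamma_M(X)\ge c\varepsilon$. We have $R^*=\varepsilon$, and it remains to choose $t$ as a small constant divided by $\ln(e/\varepsilon)$. ∎

### 4.3. Comparison of the Two Bounds

Under uniform noise, the two bounds agree up to logarithmic factors.

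**Corollary 1.** *For every measurable target $h^*$ and uniform noise of rate $\varepsilon\in(0,\frac12)$,*
$$\frac{c\,\varepsilon}{\ln^d(e/\varepsilon)}\ \le\ \liminf_{m\to\infty}\,\inf_k\Delta(V_k)\ \le\ \limsup_{m\to\infty}\,\sup_k\Delta(V_k)\ \le\ C\,\varepsilon\ln\frac e\varepsilon.$$
*The same bounds hold for the joint error $\mathrm e$.*

*Proof.* The lower bound follows from (1) and Theorem 3(ii). The upper bound follows from Theorem 2 and $\Delta(V_k)\le R(V_k)+\varepsilon$. For the joint error, use $(2w-1)_+\le w^2\le w$. ∎

If two networks made their errors independently, the joint error in (3) would be of order $\varepsilon^2$, up to logarithms. It is instead of order $\varepsilon$, up to logarithms, because the networks err together around the same wrong labels. Voting can thus gain at most a power of $\ln(e/\varepsilon)$.

## 5. Consequences for the Disagreement Laws

These shared errors depend on the sample. They are therefore visible in $\mathrm{dis}_{\rm ind}$ but not in $\mathrm{dis}_{\rm same}$, which separates the two laws of Section 2.3.

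**Theorem 4.**

*(i) If $R^*=0$, then $R(G)$, $\mathrm{dis}_{\rm same}$ and $\mathrm{dis}_{\rm ind}$ all tend to zero.*

*(ii) If $R^*>0$, then $\liminf\,(\mathrm{dis}_{\rm ind}-\mathrm{dis}_{\rm same})>0$. Consequently,*
$$\liminf_{m\to\infty}\ \max\big\{|R(G)-\mathrm{dis}_{\rm ind}|,\ |R(G)-\mathrm{dis}_{\rm same}|\big\}>0.$$

*(iii) There is a constant $c_0>0$ such that, under uniform noise of any rate $\varepsilon\in[\frac12-c_0,\frac12]$,*
$$\liminf_{m\to\infty}\ \big(R(G)-\mathrm{dis}_{\rm same}\big)\ge c_0.$$

*Proof.* (i) Both disagreements are at most $2\Delta(G)=2R(G)$, which tends to zero by Theorem 2.

(ii) By (3) and the definition of $\mathrm{dis}_{\rm ind}$,
$$\mathrm{dis}_{\rm ind}-\mathrm{dis}_{\rm same}=2\big(\mathrm e-\mathbf E\,\bar w(X)^2\big)=2\int\operatorname{Var}_Sw_S(x)\,d\mu(x).$$
Fix $x$. Almost surely, $q_{+1}(x)$ and $q_{-1}(x)$ are $w_S(x)$ and $1-w_S(x)$, in an order determined by $h^*(x)$. So one label $y$ satisfies $\mathbf E_S\,q_y(x)\ge\frac12$. Using $(\frac12-q)_+^2\ge\frac18-q^2$, we get
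$$\operatorname{Var}_Sw_S(x)\ \ge\ \mathbf E_S\Big[\mathbf 1_{A_y(x)}\big(\tfrac12-q_y(x)\big)_+^2\Big]\ \ge\ \tfrac1{16}\Pr\big(A_y(x)\big)-\mathbf E_S\,\Xi_y(x).$$
We bound the first term by its minimum over the two labels, and the second by its sum over them. Taking $M=8$, and applying (11) and Proposition 2, gives
$$\liminf\,(\mathrm{dis}_{\rm ind}-\mathrm{dis}_{\rm same})\ \ge\ t^d\Big(\tfrac18\,\mathbf E\min_y\Gamma_8\big(p_y(X),p_{-y}(X)\big)-Ct\Big).\tag{15}$$
When $R^*>0$, both densities $p_{\pm1}$ are positive on a set of positive measure. The right side is then positive for small $t$.

(iii) For $\varepsilon\in[\frac14,\frac12]$, both densities lie between $p/4$ and $p$. Thus (15) gives a lower bound $2c_0$ that does not depend on $\varepsilon$, and we may assume $c_0\le\frac14$. Since $\mathrm{dis}_{\rm ind}\le\frac12$, we have $\limsup\mathrm{dis}_{\rm same}\le\frac12-2c_0$. On the other hand, $R(G)\ge\varepsilon\ge\frac12-c_0$. ∎

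## 6. Conclusion and Future Work

We have shown that typical interpolating wide ReLU networks of fixed depth overfit in a tempered way at small noise rates, in every fixed dimension. Their clean error is linear in the noise rate up to logarithms, and no majority vote makes them consistent. Apart from the passage to infinite width, the proofs use the prior only through Lemma 1. They therefore also apply to Gaussian process classification with the Matérn kernel of smoothness $3/2$.

Several questions remain open. Firstly, we expect that the logarithms in Corollary 1 can be removed. Our argument controls the total norm of the posterior mean, and a sharper one might control it scale by scale. Secondly, we do not know whether the limiting risk is below $1/2$ for every noise rate below $1/2$. Thirdly, Theorem 4 does not say which of the two disagreement laws fails at low noise. Finally, we have not optimized the width, and the analysis does not cover networks narrow enough for the hidden layers to adapt to the sample.

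## Appendix A. Some Tools

**Gaussian inequalities.**

- **(G1)** (Anderson [1]) Let $\xi$ be a centered Gaussian vector, $\zeta$ an independent vector, and $A$ a symmetric convex set. Then $\Pr(\xi+\zeta\in A)\le\Pr(\xi\in A)$.
- **(G2)** (Royen [23]) For a centered Gaussian vector and closed symmetric convex sets $A,A'$, we have $\Pr(A\cap A')\ge\Pr(A)\Pr(A')$.
- **(G3)** (Cameron–Martin) For $u\in\mathcal H$, we have $\pi(f-u\in A)=\mathbf E_\pi\big[\mathbf 1_A\,e^{-\langle f,u\rangle-\|u\|^2/2}\big]$. If $A$ is symmetric, Jensen's inequality shows that this is at least $e^{-\|u\|^2/2}\pi(A)$.
- **(G4)** (Brascamp–Lieb [4]) A standard Gaussian vector conditioned on a convex set of positive probability has covariance at most the identity.
- **(G5)** (A case of Dudley's bound) Let $(\xi_x)$ be a centered Gaussian process indexed by a finite subset of a ball of radius $r$ in $\mathbb R^d$. Suppose that it vanishes at one index, and that $\xi_x-\xi_{x'}$ has standard deviation at most $H|x-x'|$. Then $\mathbf E\max_x|\xi_x|\le CHr$.

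**Sobolev inequalities.** Recall that $s=(d+3)/2$. For an open set $Q$, define
$$[F]_Q^2=\sum_{|\beta|=s}\int_Q|\partial^\beta F|^2\qquad\text{if $d$ is odd},$$
$$[F]_Q^2=\sum_{|\beta|=s-\frac12}\iint_{Q\times Q}\frac{|\partial^\beta F(x)-\partial^\beta F(x')|^2}{|x-x'|^{d+1}}\,dx\,dx'\qquad\text{if $d$ is even}.$$
The squared norm $\|F\|_s^2$ is equivalent to $\|F\|_0^2+[F]^2_{\mathbb R^d}$.

**(S1)** (Sobolev embedding) On $\mathbb R^d$ or on the unit ball, a constant times the $H^s$ norm bounds $\sup|F|$, $\sup|\nabla F|$ and the $\frac12$-Hölder constant of $\nabla F$.

**(S2)** If the balls $B(z_i,r_i)$ are disjoint and all $r_i\le1$, then
$$\Big\|\sum_ic_i\,\psi_{z_i,r_i}\Big\|_s^2\le C\sum_ic_i^2\,r_i^{-3}.$$

*Proof.* For a single bump, this follows by scaling, since $d-2s=-3$. At most one bump contributes to the single integrals at each point, and at most two contribute to the double integral at each pair of points. ∎

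The last tool is a standard type of estimate for functions with scattered zeros (see [21]).

**(S3)** There are disjoint balls $U_1,\dots,U_J\subset\{1/2<|z|<1\}$, depending only on $d$, with the following property. If $F\in H^s(\mathbb R^d)$ has a zero in each ball $x+rU_l$, then $\nabla F$ is $\frac12$-Hölder on $B(x,r)$ with constant at most $C[F]_{B(x,r)}$.

*Proof.* Replacing $F$ by $F(x+r\,\cdot)$ multiplies both quantities by $r^{3/2}$. So we may assume that $B(x,r)$ is the unit ball $Q$.

Choose points $z_1,\dots,z_J$ in the annulus such that no nonzero polynomial of degree less than $s$ vanishes at all of them. By the Bramble–Hilbert lemma, including its fractional version [10], some polynomial of degree less than $s$ is within $C[F]_Q$ of $F$ in $H^s(Q)$. The norm of this polynomial is controlled by its values at the $z_l$. With (S1), this yields
$$\|F\|_{H^s(Q)}\le C\Big([F]_Q+\sum_l|F(z_l)|\Big).$$
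Take $U_l=B(z_l,\delta)$. A zero in $U_l$ gives $|F(z_l)|\le C\delta\|F\|_{H^s(Q)}$ by (S1). For small $\delta$, the sum is absorbed by the left side, and we conclude by (S1) again. ∎

## Appendix B. Proof of Lemma 1

Let $\nu_j$ be the eigenvalue of the kernel $\kappa_L$ on the spherical harmonics of degree $j$ on $\mathbb S^d$. We use two published facts.

- For $L=1$, $\nu_j$ is positive and of order $(1+j)^{-d-3}$ for even $j$, and it is zero for odd $j\ge3$ (Bach [2, Appendix D]).
- For every fixed $L\ge2$, $\nu_j=O(j^{-d-3})$ (Bietti and Bach [3, Corollary 2]).

The Taylor coefficients of $\kappa$ are nonnegative and its linear coefficient is positive. The same then holds for its iterates. Since $\kappa_L=\kappa_{L-1}\circ\kappa$, Schur's product theorem shows that $\kappa_L-c\kappa$ is a positive semidefinite kernel for some $c>0$. Hence $\nu_j\ge c(1+j)^{-2s}$ for all even $j$, at every fixed depth.

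It follows that the kernel space of $\kappa_L$ embeds continuously in $H^s(\mathbb S^d)$, and that it continuously contains the even functions of $H^s(\mathbb S^d)$.

The space $\mathcal H$ consists of the functions $x\mapsto|\bar x|\,\phi(\bar x/|\bar x|)$ on $\Omega$, with $\phi$ in that kernel space and with the infimum norm. The map $x\mapsto\bar x/|\bar x|$ is a diffeomorphism from $\mathbb R^d$ onto the open upper hemisphere. Smooth changes of variables and smooth multipliers act boundedly on $H^s$ over compact sets.

Multiplying by a fixed smooth cutoff equal to $1$ on $\Omega$ therefore gives the required extension of an element of $\mathcal H$. Conversely, given $F\in H^s(\mathbb R^d)$, we multiply it by this cutoff, divide by $|\bar x|$, transport it to the hemisphere, and extend it evenly. ∎

## Appendix C. Proof of Lemma 2

Consider the $n=m+1$ points $x_1,\dots,x_m,X$. With probability tending to one, their mutual distances are at least $\delta=m^{-2/d}/\ln m$. Fix such points, and let $\mathbf K$ be their kernel matrix.

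By (S2) and Lemma 1, every $b\in\mathbb R^n$ is interpolated by a function of squared norm at most $C\delta^{-3}|b|^2$. Thus the smallest eigenvalue of $\mathbf K$ is at least $\lambda=c\delta^3$.

Given the hidden layers, the network outputs are Gaussian with covariance $\widehat{\mathbf K}$, the Gram matrix of the last hidden layer. We use the usual concentration argument for this matrix (see [9]). Given one layer, each Gram entry of the next is an average of $N$ independent subexponential variables. Its mean is $\sqrt{aa'}\,\kappa(b/\sqrt{aa'})$, where $a,a',b$ are the corresponding entries in the previous layer. This mean is a Lipschitz function of $(a,a',b)$ while $a,a'\in[\frac12,C]$. Bernstein's inequality and induction over the $L$ layers give, for small $\tau$,
$$\Pr\Big(\max_{i,j}|\widehat{\mathbf K}_{ij}-\mathbf K_{ij}|>\tau\Big)\le Cn^2e^{-cN\tau^2}.$$
Take $\tau=m^{-2-6/d}/\ln^4m$. For large $m$, outside an event of probability at most $e^{-m^{3/2}}$,
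$$(1-\gamma)\mathbf K\preceq\widehat{\mathbf K}\preceq(1+\gamma)\mathbf K,\qquad\text{where }\gamma=n\tau/\lambda=o(1/m).$$

If $0\prec\mathbf A\preceq\mathbf B$, the density of $\mathcal N(0,\mathbf B)$ is at least $(\det\mathbf A/\det\mathbf B)^{1/2}$ times that of $\mathcal N(0,\mathbf A)$. Moreover, rescaling a covariance does not change orthant probabilities. We use these two facts twice.

Firstly, outside the exceptional event, the probabilities of any orthant under $\widehat{\mathbf K}$ and under $\mathbf K$ differ by a factor of at most
$$\Big(\frac{1+\gamma}{1-\gamma}\Big)^{n/2}=1+o(1).$$
Secondly, comparing $\mathbf K$ with $\lambda$ times the identity shows that every orthant has probability at least $2^{-n}(\lambda/C)^{n/2}\ge e^{-Cm\ln m}$ under $\mathbf K$. The exceptional event is negligible in comparison.

Therefore all sign patterns on the $n$ points have the same probability under the two priors, up to a uniform factor $1+o(1)$. The quantity $w_S(X)$ is the probability of one pattern divided by the sum of the probabilities of two patterns. Hence $w_S(X)-w^\infty_S(X)\to0$ in probability, and also in mean because both are bounded. ∎

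## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.

[2] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

[3] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

[4] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[5] S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.

[6] G. Buzaglo, I. Harel, M. S. Nacson, A. Brutzkus, N. Srebro, D. Soudry. How uniform random weights induce non-uniform bias: typical interpolating neural networks generalize with narrow teachers. *ICML*, 2024.

[7] P. Chiang et al. Loss landscapes are all you need: neural network generalization can be explained without the implicit bias of gradient descent. *ICLR*, 2023.

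[8] Y. Cho, L. Saul. Kernel methods for deep learning. *NIPS*, 2009.

[9] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. *NIPS*, 2016.

[10] T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 1980.

[11] P. Germain, A. Habrard, F. Laviolette, E. Morvant. PAC-Bayes and domain adaptation. *Neurocomputing*, 2020.

[12] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

[13] I. Harel, W. M. Hoza, G. Vardi, I. Evron, N. Srebro, D. Soudry. Provable tempered overfitting of minimal nets and typical nets. *NeurIPS*, 2024. arXiv:2410.19092.

[14] Y. Jiang, V. Nagarajan, C. Baek, J. Z. Kolter. Assessing generalization of SGD via disagreement. *ICLR*, 2022. arXiv:2106.13799.

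[15] G. Kornowski, G. Yehudai, O. Shamir. From tempered to benign overfitting in ReLU neural networks. *NeurIPS*, 2023.

[16] A. Lacasse, F. Laviolette, M. Marchand, P. Germain, N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. *NIPS*, 2006.

[17] N. Mallinar, J. B. Simon, A. Abedsoltan, P. Pandit, M. Belkin, P. Nakkiran. Benign, tempered, or catastrophic: toward a refined taxonomy of overfitting. *NeurIPS*, 2022.

[18] N. S. Manoj, N. Srebro. Interpolation learning with minimum description length. arXiv:2302.07263, 2023.

[19] D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 1999.

[20] P. Nakkiran, Y. Bansal. Distributional generalization: a new kind of generalization. arXiv:2009.08092, 2020.

[21] F. Narcowich, J. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*, 2005.

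[22] A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

[23] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*, 2014.

[24] F. Schäfer, T. J. Sullivan, H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.*, 2021.

[25] G. Valle-Pérez, C. Q. Camargo, A. A. Louis. Deep learning generalizes because the parameter-function map is biased towards simple functions. *ICLR*, 2019.

[26] A. W. van der Vaart, J. H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.*, 2008.
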